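\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\var}{Var}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\cp}{\stackrel{P}{\rightarrow}}
\newcommand{\cd}{\stackrel{d}{\rightarrow}}

\title{Inference in Matched-Pairs Experiments\\ that Recruit Until Enough Units Comply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when an experimenter may respond to low take-up by recruiting more matched pairs and then analyze the data as if the sample size had been fixed. With weak compliance, the sample size remains random in the limit and is correlated with the outcome errors, so the usual justification for ignoring it fails. We propose a ``replacement design,'' which recruits one new pair for every unit who does not follow their assignment and discards no one. We show that the Anderson--Rubin test for the local average treatment effect, with its ordinary $\chi^2_1$ critical value, is then asymptotically exact uniformly over all positive compliance rates. This is so even though its signed root need not be asymptotically normal. The test remains valid when replacement is used to top up an experiment of any planned size. We then show, in the Gaussian limit experiment, that validity depends on the shape of the recruitment target as a function of the sample size. Linear targets are exact, convex targets are conservative, and concave targets over-reject. Among positive, locally Lipschitz targets, only that of the replacement design is exact. Moreover, under any stopping rule for which the test is valid, halving compliance can at most double the harmonic mean of the sample size. Finally, under replacement the Wald estimator is exactly unbiased, and with one-sided noncompliance its conventional $t$-test is uniformly exact as well.
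\end{abstract}

\section{Introduction}

This paper concerns matched-pairs experiments with imperfect compliance in which the number of pairs depends on observed take-up. The variance of the Wald estimator of the local average treatment effect (LATE) is inversely proportional to the square of the compliance rate, and that rate is rarely known at the planning stage. Take-up is, however, often observed long before outcomes. It is therefore natural to keep recruiting when take-up disappoints.

If compliance is strong, the resulting sample size is nearly deterministic and its randomness may be ignored (Anscombe, 1952). If compliance is weak in the sense of Staiger and Stock (1997), the sample size is driven by noise in the first stage. That noise is correlated with the outcome errors whenever take-up is endogenous. Even the Anderson and Rubin (1949) test, which is robust to weak instruments in samples of fixed size, can then over-reject. We ask which recruitment rules avoid this problem.

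We first study the following design. Begin with $k$ matched pairs. For each unit who does not follow their assignment, recruit one additional pair in the next wave, and repeat until no replacement is needed. We show that the Anderson--Rubin statistic computed from the pooled data converges to $\chi^2_1$ as $k\to\infty$, uniformly over a class of distributions with no lower bound on the compliance rate. Under weak compliance, the signed root of the statistic has a skewed limit that depends on unknown parameters, but the excess in one tail cancels the deficit in the other at every critical value. The test remains uniformly valid if the first wave is enlarged to any planned size, so that recruitment continues only after a shortfall.

We next study general rules in the Gaussian limit experiment. Suppose recruitment stops when net take-up (treated takers minus control takers) reaches a target that may vary with the sample size. We show that the test is exact for linear targets and conservative for convex ones. For nonlinear concave targets it over-rejects at every significance level and every compliance rate, provided take-up is endogenous. Among positive, locally Lipschitz targets, exactness holds only for a constant target, which is the replacement design. We also bound how strongly \emph{any} valid stopping rule can respond to low compliance, and the replacement design shows that the bound is sharp.

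The starting point of our analysis is Bai, Guo, Shaikh and Tabord-Meehan (2023), henceforth BGST. Extending Bai, Romano and Shaikh (2022), they obtain the limiting variance of the Wald estimator and an exact $t$-test for a nonrandom number of pairs and a fixed positive compliance rate. We use their transformed outcomes and their variance estimator. Aronow, Chang and Lopatto (2024) treat weak compliance with a fixed sample size. Dalal et al.\ (2024) and Oprescu, Cho and Kallus (2025) allow data-dependent stopping in instrumental variables models by widening the usual interval into a confidence sequence, whereas we ask when no widening is needed. Our design resembles the waiting lists of de Chaisemartin and Behaghel (2020), but there replacements are drawn out of the comparison group, while here each replacement arrives with its own control.

Several ingredients come from sequential analysis. Sampling until a count is reached goes back to Haldane (1945); see DeGroot (1959) for its efficiency. Lai and Siegmund (1983) stop on the denominator of an autoregressive estimator to obtain uniform normality. The cancellation between tails rests on the $\chi^2$ property of the inverse Gaussian distribution (Shuster, 1968). Derivatives of the reciprocal sample size appear in the bias approximations of Cox (1952) and the coverage expansions of Woodroofe (1986). To our knowledge, the uniform validity of the Anderson--Rubin test under recruitment based on take-up and the characterizations in Section \ref{sec:rules} are new.

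Section \ref{sec:setup} introduces the model and the designs. Section \ref{sec:main} contains the results for these designs, and Section \ref{sec:rules} treats general recruitment rules. Section \ref{sec:recs} gives practical advice and notes some limitations. All proofs are in the Appendix.

\section{Setup and Notation}\label{sec:setup}

Unit $i$ has baseline covariates $X_i$, potential take-up decisions $D_i(a)\in\{0,1\}$ for assignments $a\in\{0,1\}$, and potential outcomes $Y_i(d)$. These variables are i.i.d.\ across units with distribution $Q$. Given the assignment $A_i$, we observe $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. The compliance rate and the LATE are
\[
p=P\{D_i(1)>D_i(0)\},\qquad \Delta=E[Y_i(1)-Y_i(0)\mid D_i(1)>D_i(0)].
\]
We usually suppress dependence on $Q$. As in BGST, let $Y_i^*(a)=Y_i(D_i(a))-\Delta D_i(a)$. Under monotonicity, $E[Y_i^*(1)-Y_i^*(0)]=0$. For scalar or vector potential variables $R_i(a)$, define
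\[
\mathcal V[R]=E[\var[R_i(1)|X_i]]+E[\var[R_i(0)|X_i]]+\tfrac12\var[E[R_i(1)-R_i(0)|X_i]],
\]
and set $\sigma^2=\mathcal V[Y^*]$, $v=\mathcal V[D]$ and $\nu^2=\sigma^2/p^2$. The last quantity is the limiting variance in Theorem 3.1 of BGST. It is also the efficiency bound per pair for designs that treat each unit with probability one half (Bai, Liu, Shaikh and Tabord-Meehan, 2023).

Our results are uniform over a class $\mathbf Q$ of distributions.

\begin{assumption}\label{ass:Q}
There is $K<\infty$ such that, for every $Q\in\mathbf Q$ and $a\in\{0,1\}$,
\begin{enumerate}[\rm (a)]
\item $P\{D_i(1)\ge D_i(0)\}=1$ and $p>0$;
\item $E[Y_i^*(a)^4]\le K$ and $\sigma^2\ge1/K$;
\item $E[Y_i^*(a)|X_i=x]$ is $K$-Lipschitz and $E[D_i(a)|X_i=x]$ is $K\sqrt v$-Lipschitz.
\end{enumerate}
\end{assumption}

Neither $p$ nor $v$ is bounded away from zero. The factor $\sqrt v$ in (c) matters only when take-up is nearly degenerate. It permits, for example, $D_i(0)=0$ and $E[D_i(1)|X_i=x]=pf(x)$ with $f$ a fixed bounded Lipschitz function and $p\to0$.

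Units are recruited in waves. In a wave of $m$ pairs, the $2m$ units are paired using their covariates. The pairs are then grouped two by two into \emph{blocks}, again using covariates. If $m$ is odd, one block contains a single pair.

\begin{assumption}\label{ass:assign}
Given the past, the units of each wave are new i.i.d.\ draws from $Q$. Pairs and blocks are functions of the covariates in that wave. In each pair, an independent fair coin selects the unit with $A_i=1$, and the other unit has $A_i=0$.
\end{assumption}

\begin{assumption}\label{ass:close}
There is a nonincreasing sequence $\epsilon(m)\to0$ such that, for every $Q\in\mathbf Q$ and $m\ge1$, a wave of $m$ pairs satisfies
\[
E\Big[\frac1m\sum_{\text{blocks }\mathcal B}\ \max_{i,i'\in\mathcal B}\|X_i-X_{i'}\|^2\Big]\le\epsilon(m).
\]
\end{assumption}

Assumption \ref{ass:close} is a uniform version of the conditions on pairs and ``pairs of pairs'' in BGST. If $X_i\in[0,1]^d$, it can be met by forming blocks within cubes of side $\gamma$ and grouping the leftover units, at most three per cube, arbitrarily. The expectation is then $O(\gamma^2+\gamma^{-d}/m)$, which vanishes for $\gamma=m^{-1/(d+2)}$.

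It remains to specify the wave sizes $n_1,n_2,\dots$. Let $S_r$ be the \emph{net take-up} after $r$ waves, that is, the sum of $(2A_i-1)D_i$ over all units recruited so far. For integers $n\ge k\ge1$, the \emph{top-up design} sets
\begin{equation}\label{eq:design}
n_1=n,\qquad n_{r+1}=\max\{k-S_r,0\},
\end{equation}
and ends when $n_{r+1}=0$. The \emph{replacement design} with target $k$ is the case $n=k$. We write $N=\sum_rn_r$ for the total number of pairs.

A pair adds to net take-up one minus the number of its members with $D_i\ne A_i$. In the replacement design, therefore,
\[
n_{r+1}=\#\{i\text{ in wave }r:D_i\ne A_i\},
\]
and the final net take-up is exactly $k$. Neither design requires outcomes to be observed between waves.

\section{Main Results}\label{sec:main}

\subsection{Uniform Validity of the Anderson--Rubin Test}

For a hypothesized value $\delta$ of the LATE, let $G_j(\delta)$ be the treated-minus-control difference of $Y_i-\delta D_i$ in pair $j$. Pooling all waves, define
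\[
\hat V(\delta)=\sum_{j=1}^NG_j(\delta)^2-\sum_{\{j,j'\}}G_j(\delta)G_{j'}(\delta),
\qquad
\AR(\delta)=\frac{\big(\sum_{j=1}^NG_j(\delta)\big)^2}{\hat V(\delta)},
\]
where $\{j,j'\}$ ranges over the blocks with two pairs and $0/0=0$. The quantity $\hat V(\delta)/N$ is the numerator of the variance estimator of BGST with the null hypothesis imposed. The level $\alpha$ test rejects when $\AR(\delta)>z^2_{1-\alpha/2}$, where $z_{1-\alpha/2}$ is the standard normal quantile. It makes no allowance for the way $N$ was chosen.

\begin{theorem}\label{thm:AR}
Suppose Assumptions \ref{ass:Q}--\ref{ass:close} hold, and let $\alpha\in(0,1)$.
\begin{enumerate}[\rm (a)]
\item Under the replacement design,
\[
\lim_{k\to\infty}\ \sup_{Q\in\mathbf Q}\big|P_Q\{\AR(\Delta(Q))>z_{1-\alpha/2}^2\}-\alpha\big|=0.
\]
\item Under the top-up design,
\[
\limsup_{k\to\infty}\ \sup_{n\ge k}\ \sup_{Q\in\mathbf Q}P_Q\{\AR(\Delta(Q))>z_{1-\alpha/2}^2\}\le\alpha.
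\]
\end{enumerate}
\end{theorem}

Under replacement, the strength of identification is measured by $kp/v$. If $kp/v\to\infty$, then $N/E[N]\cp1$ and the signed root of $\AR(\Delta)$ is asymptotically standard normal. If instead $kp/v\to\lambda<\infty$, then $vN/k^2$ has a nondegenerate limit. The proof shows that the signed root then converges along subsequences to
\begin{equation}\label{eq:limit}
\rho U+\sqrt{1-\rho^2}\,Z,\qquad\text{where $U$ has density}\quad
\phi(u)\Big(1+\frac{u}{\sqrt{u^2+4\lambda}}\Big).
\end{equation}
Here $\phi$ is the standard normal density, $Z\sim N(0,1)$ is independent of $U$, and $\rho$ is the limiting correlation between the contrasts of $Y^*$ and $D$, which measures endogeneity. The density of $U$ differs from $\phi$ by an odd function. Hence $U^2\sim\chi^2_1$, and by the symmetry of $Z$ the square of the limit in \eqref{eq:limit} is $\chi_1^2$ for all $\lambda$ and $\rho$.

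\begin{remark}\label{rem:onesided}
The cancellation requires a two-sided test. At $\lambda=0$, $U$ is half-normal, so the limiting rejection probability of a one-sided test at level $\alpha<1/2$ approaches $2\alpha$ as $\rho\to1$.
\end{remark}

\subsection{Behavior of the Wald Estimator}

Under replacement, the denominator of the pooled Wald estimator is not random:
\[
\hat\Delta=\frac{\sum_i(2A_i-1)Y_i}{\sum_i(2A_i-1)D_i}=\frac1k\sum_i(2A_i-1)Y_i.
\]
Wald's identities for stopped sums then yield a finite-sample counterpart of Theorem 3.1 of BGST.

\begin{theorem}\label{thm:wald}
Suppose Assumptions \ref{ass:Q}--\ref{ass:close} hold. Under the replacement design, for every $k\ge1$ and $Q\in\mathbf Q$, we have $E[N]=k/p$, $E[\hat\Delta]=\Delta$, and
\[
\nu^2\le E[N]\var[\hat\Delta]\le\nu^2\Big(1+\frac{2K^3}{k}\sum_{m=1}^k\epsilon(m)\Big).
\]
\end{theorem}

The relative excess over $\nu^2$ vanishes uniformly in $p$, even though the last waves are small and poorly matched. For comparison, in the fixed-sample Gaussian model with a known first-stage sign, every unbiased estimator has infinite variance (Andrews and Armstrong, 2017).

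The $t$-statistic of BGST, applied to the pooled data, is $\hat t(\delta)=k(\hat\Delta-\delta)/\hat V(\hat\Delta)^{1/2}$. Let $\pi(Q)$ denote the smaller of the shares of always takers and never takers.

\begin{theorem}\label{thm:t}
Suppose Assumptions \ref{ass:Q}--\ref{ass:close} hold, and consider the replacement design along any sequence $Q_k\in\mathbf Q$ with $\pi/(kp)\to0$. Fix $c\in\mathbf R$ and let $\delta_k=\Delta-c\nu/\sqrt{E[N]}$. Then
\[
\hat t(\delta_k)\cd N(c,1),\qquad \AR(\delta_k)=\hat t(\delta_k)^2+o_P(1).
\]
\end{theorem}

With one-sided noncompliance, $\pi=0$ and the condition holds for every sequence. The conventional confidence interval is then asymptotically exact uniformly over take-up rates. The theorem also applies to any fixed $Q\in\mathbf Q$, and shows that both tests have the local power of the test of BGST in an experiment with $E[N]$ pairs.

\section{General Recruitment Rules}\label{sec:rules}

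We now ask which other rules leave the Anderson--Rubin test valid. We work in the Gaussian experiment that arises as the weak-compliance limit in the proof of Theorem \ref{thm:AR}. Let $(W_1,W_2)$ be a Brownian motion with unit variances and correlation $\rho$. Time $t$ is the rescaled number of pairs, and the rescaled net take-up is
\[
S(t)=\lambda t+W_2(t),
\]
where the unknown $\lambda>0$ is proportional to the compliance rate. A \emph{recruitment rule} is a possibly randomized stopping time $T$ of $S$ such that $0<T<\infty$ almost surely for each $\lambda>0$. Under the null hypothesis the statistic is $W_1(T)^2/T$, and we write
\[
\beta(\alpha,\lambda,\rho)=P\{W_1(T)^2/T>z^2_{1-\alpha/2}\}
\]
for the rejection probability.

\subsection{Rules Based on a Target}

A \emph{target} is a continuous function $b:[0,\infty)\to\mathbf R$ with $b(0)>0$ and $\limsup_{t\to\infty}b(t)/t\le0$. It defines the rule $T=\inf\{t:S(t)\ge b(t)\}$. The growth condition ensures that recruitment ends at every positive compliance rate. The replacement design corresponds to a constant target, and the top-up design to a limit of convex targets.

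\begin{theorem}\label{thm:shape}
Let $b$ be a target. For all $\alpha\in(0,1)$, $\lambda>0$ and $\rho\in[-1,1]$:
\begin{enumerate}[\rm (a)]
\item if $b$ is affine, then $\beta(\alpha,\lambda,\rho)=\alpha$;
\item if $b$ is convex, then $\beta(\alpha,\lambda,\rho)\le\alpha$;
\item if $b$ is concave, then $\beta(\alpha,\lambda,\rho)\ge\alpha$, with strict inequality when $b$ is not affine and $0<|\rho|<1$.
\end{enumerate}
\end{theorem}

Part (c) covers natural ways of ensuring a strong first stage. For example, $b(t)=\sqrt{c(1+t)}$ guarantees that the first-stage $F$-statistic $S(T)^2/T$ exceeds $c$, and it leads to over-rejection for every $c>0$.

The next result assumes neither convexity nor concavity. It concerns positive targets, under which the estimated first stage always has the sign implied by monotonicity.

\begin{theorem}\label{thm:unique}
Let $b$ be a positive target that is locally Lipschitz on $[0,\infty)$, and fix $\rho\ne0$. Then $W_1(T)^2/T\sim\chi^2_1$ for every $\lambda>0$ if and only if $b$ is constant.
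\end{theorem}

\subsection{Arbitrary Rules}

We finally allow the rule to depend on the whole path of take-up and on outside randomization. This includes two-stage rules that choose the sample size from an internal pilot. We require only validity, at a single level and for small endogeneity.

\begin{theorem}\label{thm:frontier}
Let $T$ be a recruitment rule such that $H(\lambda)=E_\lambda[1/T]$ is finite for all $\lambda>0$. Fix $\alpha\in(0,1)$, and suppose that for each $\lambda>0$ we have $\beta(\alpha,\lambda,\rho)\le\alpha$ for all sufficiently small $|\rho|$. Then $H$ is concave. In particular,
\begin{equation}\label{eq:frontier}
\frac{1/H(\lambda)}{1/H(\lambda')}\le\frac{\lambda'}{\lambda}\qquad\text{for all }0<\lambda<\lambda'.
\end{equation}
\end{theorem}

Holding precision fixed calls for a fourfold increase in the sample size when compliance halves. By \eqref{eq:frontier}, validity of the unadjusted test permits at most a twofold increase in its harmonic mean $1/H$. For the constant target $b=\kappa$, the time $T$ is inverse Gaussian and $H(\lambda)=\lambda/\kappa+1/\kappa^2$. The replacement design thus approaches equality in \eqref{eq:frontier} as $\kappa\to\infty$, so the bound cannot be improved.

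\section{Recommendations for Empirical Practice}\label{sec:recs}

An experimenter who wants the sample size to respond to take-up should fix a target for net take-up in advance and follow \eqref{eq:design}. All units should be kept in the analysis, including those who were replaced. Inference should be based on the two-sided Anderson--Rubin test and the confidence set obtained by inverting it. The replacement design also gives an unbiased point estimate and, with one-sided noncompliance, justifies the conventional interval. It may need many waves, although the probability of more than $r$ is at most $k(1-p)^r$. When waves are costly, a top-up design with a large first wave retains validity but gives up exactness and unbiasedness. We advise against recruiting until the first-stage $F$-statistic passes a threshold and then using ordinary critical values.

These designs have limits. They do not guarantee a given precision, and with two-sided noncompliance the confidence set may be unbounded when $kp/v$ is small. The expected sample size grows like $1/p$. If a hard cap on $N$ is imposed, the rejection probability may increase, by at most the probability that the cap binds. Finally, Section \ref{sec:rules} concerns the unadjusted test on pooled data. It does not restrict procedures that discard a pilot sample or enlarge the critical value.

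\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T.\,W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Annals of Mathematical Statistics} 20, 46--63.

Andrews, I. and Armstrong, T.\,B. (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8, 479--503.

Anscombe, F.\,J. (1952). Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society} 48, 600--607.

Aronow, P.\,M., Chang, H. and Lopatto, P. (2024). Randomization-based confidence sets for the local average treatment effect. arXiv:2404.18786.

Bai, Y., Guo, H., Shaikh, A.\,M. and Tabord-Meehan, M. (2023). Inference in experiments with matched pairs and imperfect compliance. arXiv:2307.13094.

Bai, Y., Liu, J., Shaikh, A.\,M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

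Bai, Y., Romano, J.\,P. and Shaikh, A.\,M. (2022). Inference in experiments with matched pairs. \emph{Journal of the American Statistical Association} 117, 1726--1737.

Cox, D.\,R. (1952). A note on the sequential estimation of means. \emph{Proceedings of the Cambridge Philosophical Society} 48, 447--450.

Dalal, A., Bl\"obaum, P., Kasiviswanathan, S. and Ramdas, A. (2024). Anytime-valid inference for double/debiased machine learning of causal parameters. arXiv:2408.09598.

de Chaisemartin, C. and Behaghel, L. (2020). Estimating the effect of treatments allocated by randomized waiting lists. \emph{Econometrica} 88, 1453--1477.

DeGroot, M.\,H. (1959). Unbiased sequential estimation for binomial populations. \emph{Annals of Mathematical Statistics} 30, 80--101.

Haldane, J.\,B.\,S. (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.

Helland, I.\,S. (1982). Central limit theorems for martingales with discrete or continuous time. \emph{Scandinavian Journal of Statistics} 9, 79--94.

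Jacod, J. and Shiryaev, A.\,N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Lai, T.\,L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Annals of Statistics} 11, 478--485.

Oprescu, M., Cho, B.\,M. and Kallus, N. (2025). Efficient adaptive experimentation with noncompliance. arXiv:2505.17468.

Shuster, J. (1968). On the inverse Gaussian distribution function. \emph{Journal of the American Statistical Association} 63, 1514--1516.

Staiger, D. and Stock, J.\,H. (1997). Instrumental variables regression with weak instruments. \emph{Econometrica} 65, 557--586.

Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. \emph{Annals of Statistics} 14, 1049--1067.
\par}

\appendix
\section{Proofs of Main Results}

Throughout, $C$ denotes constants that depend only on $K$ and $\epsilon(1)$, and $Z$ is a standard normal variable. Define
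\[
R_i(a)=\Big(\frac{Y_i^*(a)}{\sigma},\ \frac{D_i(a)-E[D_i(a)]}{\sqrt v}\Big)',\qquad
\Sigma=\mathcal V[R]=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.
\]
If $v=0$, Assumption \ref{ass:Q} forces perfect compliance. In that case we drop the second coordinate and read $1/v$ as $\infty$. Note that $v\le\var[D_i(1)]+\var[D_i(0)]\le1/2$.

For wave $r$, let $\xi_r=\sum_i(2A_i-1)R_i(A_i)$, and let $w_r$ be the contribution of the wave to $\hat V(\Delta)/\sigma^2$. Put $M=\sum_r\xi_{r,1}$ and $\Xi=\sum_r|w_r-n_r|$. Then, with $S_0=0$,
\begin{equation}\label{eq:basic}
S_r-S_{r-1}=pn_r+\sqrt v\,\xi_{r,2},\qquad \AR(\Delta)=\frac{M^2}{\sum_rw_r},\qquad \Big|\sum_rw_r-N\Big|\le\Xi.
\end{equation}

For a stopping time $T$ of $S$ in the Gaussian experiment, let $U=W_2(T)/\sqrt T$. The Brownian motion $W_1-\rho W_2$ is independent of $(W_2,T)$, so
\begin{equation}\label{eq:rep}
W_1(T)/\sqrt T\overset{d}{=}\rho U+\sqrt{1-\rho^2}\,Z,\qquad Z\text{ independent of }U.
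\end{equation}
For $z>0$, the function $\varpi_\rho(u)=P\{|\rho u+\sqrt{1-\rho^2}Z|>z\}$ is even and nondecreasing in $|u|$. It is strictly increasing in $|u|$ if $0<|\rho|<1$, and $E[\varpi_\rho(Z)]=P\{|Z|>z\}$. Any stochastic ordering between $|U|$ and $|Z|$ therefore carries over to $W_1(T)^2/T$ and $\chi^2_1$.

\subsection{Proof of Theorem \ref{thm:AR}}

Consider any sequence $(k,n,Q)$ with $k\to\infty$, $n\ge k$ and $Q\in\mathbf Q$. It suffices to find a subsequence along which $\AR(\Delta)$ converges to a law that is stochastically no larger than $\chi^2_1$, and equal to $\chi_1^2$ if $n=k$ throughout. Let $\ell=\max\{n,k^2/v\}$. Pass to a subsequence along which $\rho$ converges and $p\sqrt{\ell/v}\to\lambda\in[0,\infty]$.

Given the first wave, the remaining waves form a replacement design with target
\[
k'=(k-np-\sqrt v\,\xi_{1,2})^+.
\]
Let $N'$, $M'$ and $\Xi'$ be their contributions to $N$, $M$ and $\Xi$. Lemma \ref{lem:limit} holds along every sequence of targets tending to infinity. We may therefore apply it conditionally on the first wave, using an almost sure representation of the limit of that wave. By Lemma \ref{lem:wave}(c), $|w_1-n|=o_P(n)$.

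\emph{Case 1: $\lambda=\infty$.} Let $m=\max\{n,k/p\}$. Since $p^2\ell/v=\max\{np^2/v,(kp/v)^2\}$ diverges, so does $mp^2/v=\max\{np^2/v,kp/v\}$. Because $\xi_{1,2}=O_P(\sqrt n)$, it follows that $k'/(pm)=1-n/m+o_P(1)$. Pass to a subsequence with $n/m\to\gamma$. By Lemma \ref{lem:limit}(a), $\xi_{1,1}/\sqrt m\cd N(0,\gamma)$.

If $\gamma=1$, Lemmas \ref{lem:wave} and \ref{lem:sizes}(a) bound the conditional expectations of $N'$, $M'^2$ and $\Xi'$ by $Ck'/p=o_P(m)$. If $\gamma<1$, then eventually $m=k/p$, so $k'/k\cp1-\gamma$ and $k'p/v\cp\infty$. Lemma \ref{lem:limit}(b) then gives, conditionally, $N'/m\cp1-\gamma$, $\Xi'/m\cp0$ and $M'/\sqrt m\cd N(0,1-\gamma)$. In both situations $N/m\cp1$, $\Xi/m\cp0$ and $M/\sqrt m\cd N(0,1)$. By \eqref{eq:basic}, $\AR(\Delta)\cd\chi^2_1$.

\emph{Case 2: $\lambda<\infty$.} Pass to a subsequence with $n/\ell\to\theta$ and $k/\sqrt{v\ell}\to\kappa$, so that $\max\{\theta,\kappa\}=1$. We have $\xi_1/\sqrt\ell\cd(W_1(\theta),W_2(\theta))$. This follows from Lemma \ref{lem:wave}(a) if $\theta=0$. If $\theta>0$, it follows from Lemma \ref{lem:limit}(a), because $v\ell\ge k^2$ implies $nv\to\infty$. Hence
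\[
k'/\sqrt{v\ell}\cd\kappa'=(\kappa-\lambda\theta-W_2(\theta))^+,
\]
and the expression in parentheses is almost surely nonzero.

Where that expression is negative, $k'=0$ eventually. Where it is positive, $k'\to\infty$ and $k'p/v\to\kappa'\lambda$. By Lemma \ref{lem:limit}(c) and Brownian scaling, we then have, conditionally, $\Xi'/\ell\cp0$ and $(N'/\ell,M'/\sqrt\ell)\cd(T',W_1'(T'))$. Here $W'$ is an independent copy of $W$, and $T'$ is the first time that $\lambda t+W_2'(t)$ reaches $\kappa'$. The Markov property and \eqref{eq:basic} give
\[
\AR(\Delta)\cd W_1(T)^2/T,\qquad T=\inf\{t\ge\theta:\lambda t+W_2(t)\ge\kappa\}\in(0,\infty).
\]

If $n=k$, then $n/\ell=v/k\to0$, so $\theta=0$ and $\kappa=1$. Lemma \ref{lem:chord}(a) and \eqref{eq:rep} yield \eqref{eq:limit} and show that the limit is $\chi^2_1$. This proves (a).

In general, let $T_j$ be the first time that $W_2$ reaches the convex function
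\[
\psi_j(t)=\kappa-\lambda t+j(\theta-t)^+-t/j.
\]
The times $T_j$ increase to a limit $T_\infty\le T$. The identity $W_2(T_j)=\psi_j(T_j)$ forces $T_\infty\ge\theta$ and $W_2(T_\infty)\ge\kappa-\lambda T_\infty$, so $T_\infty=T$. By Lemma \ref{lem:chord}(b), each $|W_2(T_j)|/\sqrt{T_j}$ is stochastically no larger than $|Z|$. The same holds for the almost sure limit $|U|$, and \eqref{eq:rep} gives (b). \qed

\subsection{Proof of Theorem \ref{thm:wald}}

Lemma \ref{lem:sizes}(a) gives $E[N]=k/p$. Since the final net take-up is $k$, we have $k(\hat\Delta-\Delta)=\sigma M$. By Lemma \ref{lem:wave}(a), the $\xi_{r,1}$ are martingale differences with conditional variances between $n_r$ and $n_r(1+2K^3\epsilon(n_r))$. Their sum therefore converges in $L^2$ and has mean zero. By Lemma \ref{lem:sizes}(b),
\[
\frac kp\le E[M^2]\le\frac kp+\frac{2K^3}{p}\sum_{m=1}^k\epsilon(m).
\]
Multiplying by $\sigma^2E[N]/k^2=\sigma^2/(kp)$ gives the result. \qed

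\subsection{Proof of Theorem \ref{thm:t}}

Since $v\le\var[D_i(1)]+\var[D_i(0)]\le2\pi+p$, we have $kp/v\to\infty$. By Lemma \ref{lem:limit}(b),
\[
\sqrt{kp}\,(\hat\Delta-\Delta)/\sigma\cd N(0,1),\qquad p\hat V(\Delta)/(k\sigma^2)\cp1.
\]
Let $J$ be the number of pairs whose members differ in take-up. It is bounded by both the number of takers and the number of non-takers, so $E[J]\le(2\pi+p)k/p$. As a quadratic form in $(G_1,\dots,G_N)$, $\hat V$ has eigenvalues in $[1/2,3/2]$. The triangle inequality therefore gives
\[
\big|\hat V(\delta)^{1/2}-\hat V(\Delta)^{1/2}\big|^2\le\tfrac32(\delta-\Delta)^2J.
\]
For $\delta\in\{\hat\Delta,\delta_k\}$, the right side is $(k/p)\,O_P((2\pi+p)/(kp))=o_P(k/p)$. Thus $p\hat V(\delta)/(k\sigma^2)\cp1$ for both values. The claims follow because $\sum_jG_j(\delta_k)=k(\hat\Delta-\delta_k)$ and $\Delta-\delta_k=c\sigma/\sqrt{kp}$. \qed

\subsection{Proof of Theorem \ref{thm:shape}}

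The time $T$ is the first time that $W_2$ reaches $\psi(t)=b(t)-\lambda t$. This function is affine, convex or concave exactly when $b$ is. Apply Lemma \ref{lem:chord}, \eqref{eq:rep} and the monotonicity of $\varpi_\rho$. For the strict inequality, $|U|$ stochastically dominates $|Z|$ and has a different law, and $\varpi_\rho$ is strictly increasing in $|u|$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

Sufficiency is Theorem \ref{thm:shape}(a). For necessity, let $\varsigma$ be an independent fair sign. By hypothesis and \eqref{eq:rep}, $\rho\varsigma U+\sqrt{1-\rho^2}Z\sim N(0,1)$. Dividing characteristic functions gives $\varsigma U\sim N(0,1)$. Hence $|U|\overset{d}{=}|Z|$ for every $\lambda>0$.

Write $x=x(t)=b(t)/t$ and $s=s(t)=t^{-1/2}$, so that $U=(x-\lambda)/s$ at $t=T$. Define a measure on $(0,\infty)$, not depending on $\lambda$, by
\[
\omega(dt)=\frac{s(t)}{\phi(b(t)/\sqrt t)}\,P_0\{T\in dt\}.
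\]
The likelihood ratio of drift $\lambda$ to drift zero at $T=t$ is $\exp(\lambda b(t)-\lambda^2t/2)$. Thus $P_\lambda\{T\in dt\}=s^{-1}\phi((x-\lambda)/s)\,\omega(dt)$. The identity $E_\lambda[I\{|U|\le z\}/\phi(U)]=2z$ becomes
\[
\int I\{|x-\lambda|\le zs\}\,s^{-1}\,d\omega=2z\qquad\text{for all }\lambda,z>0.
\]
Let $f$ be smooth on $\mathbf R$, with $f'$ compactly supported in $(0,\infty)$. Multiplying by $f'(\lambda)$ and integrating over $\lambda$ gives
\begin{equation}\label{eq:test}
\int\frac{f(x+zs)-f(x-zs)}{s}\,d\omega=2z\int f'(\lambda)\,d\lambda.
\end{equation}
For $z\le1$, the integrand vanishes unless $|b(t)-\lambda t|\le\sqrt t$ for some $\lambda$ in the support of $f'$. Since $b(0)>0$ and $b(t)/t\to0$, this confines $t$ to a compact subset of $(0,\infty)$, on which $\omega$ is finite. We may therefore compare the coefficients of $z$, $z^3$ and $z^5$ in a Taylor expansion of \eqref{eq:test}:
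\[
\int f'(x)\,d\omega=\int f'(\lambda)\,d\lambda,\qquad \int f^{(3)}(x)s^2\,d\omega=0,\qquad\int f^{(5)}(x)s^4\,d\omega=0.
\]
Consequently, the images of $\omega$, $s^2\omega$ and $s^4\omega$ under $t\mapsto x(t)$ have Lebesgue densities $1$, $q_1$ and $q_2$ on $(0,\infty)$, where $q_1$ is affine and $q_2$ is a polynomial. The image of $(s^2-q_1(x))^2\omega$ then has the polynomial density $q_2-q_1^2$.

Because $b$ is Lipschitz near zero and $b(0)>0$, the function $x(t)$ is strictly decreasing near $t=0$. It is also bounded on $[t_0,\infty)$ for each $t_0>0$. Every sufficiently large value of $x$ therefore determines $t$, so $q_1=s^2$ and $q_2=s^4$ for almost all such values. The polynomial $q_2-q_1^2$ must then vanish identically. Since $x(t)>0$ for all $t$, we conclude that $1/t=q_1(b(t)/t)$ for $\omega$-almost every $t$.

For any $0<t<t'$, Brownian motion has positive probability of staying below $b$ on $[0,t]$ and exceeding $b(t')$ at time $t'$. So $\omega$ has full support, and by continuity $1=c_0t+c_1b(t)$ for all $t$ and some constants $c_0,c_1$. Hence $b$ is affine. A positive affine function with $\limsup_{t\to\infty} b(t)/t\le0$ is constant. \qed

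\subsection{Proof of Theorem \ref{thm:frontier}}

Let $z=z_{1-\alpha/2}$. As $\rho\to0$, Taylor expansions give
\[
\frac{\varpi_\rho(0)-\alpha}{\rho^2}\to-z\phi(z),\qquad 0\le\frac{\varpi_\rho(u)-\varpi_\rho(0)}{\rho^2}\to z\phi(z)u^2.
\]
The law of $U$ does not depend on $\rho$. By \eqref{eq:rep} and Fatou's lemma,
\[
0\ge\liminf_{\rho\to0}\frac{\beta(\alpha,\lambda,\rho)-\alpha}{\rho^2}\ge z\phi(z)\big(E_\lambda[U^2]-1\big).
\]
Hence $E_\lambda[U^2]\le1$ for every $\lambda>0$.

On $\{T<\infty\}$, the likelihood ratio $\Lambda(\lambda)=\exp(\lambda S(T)-\lambda^2T/2)$ satisfies
\[
\frac{\Lambda''(\lambda)}{T}=\Big(\frac{(S(T)-\lambda T)^2}{T}-1\Big)\Lambda(\lambda).
\]
Let $0<\lambda_0<\lambda_2$, $\gamma\in(0,1)$ and $\lambda_1=\gamma\lambda_0+(1-\gamma)\lambda_2$. There is a bounded tent function $\vartheta\ge0$ on $[\lambda_0,\lambda_2]$ such that $\gamma F(\lambda_0)+(1-\gamma)F(\lambda_2)-F(\lambda_1)=\int\vartheta F''$ for every smooth $F$. Apply this to $F=\Lambda/T$ and take expectations under drift zero on $\{T<\infty\}$. Tonelli's theorem, applied separately to the two terms of $\Lambda''/T$, gives
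\[
\gamma H(\lambda_0)+(1-\gamma)H(\lambda_2)-H(\lambda_1)=\int\vartheta(\lambda)\big(E_\lambda[U^2]-1\big)\,d\lambda\le0.
\]
Thus $H$ is concave. Using $H(\lambda_0)\ge0$ and letting $\lambda_0\downarrow0$ with $\lambda_1=\lambda$ and $\lambda_2=\lambda'$ fixed gives \eqref{eq:frontier}. \qed

\subsection{Auxiliary Results}

Assumptions \ref{ass:Q}--\ref{ass:close} are in force in Lemmas \ref{lem:wave}--\ref{lem:limit}.

\begin{lemma}\label{lem:wave}
Let $\xi$ and $w$ be the quantities $\xi_r$ and $w_r$ for a single wave of $m$ pairs.
\begin{enumerate}[\rm (a)]
\item $E[\xi]=0$ and $\var[\xi]=m(\Sigma+\Gamma_m)$, where $\Gamma_m$ is positive semidefinite, $\|\Gamma_m\|\le C\epsilon(m)$ and $(\Gamma_m)_{11}\le2K^3\epsilon(m)$.
\item $E\|\xi\|^4\le C(m^2+m/v)$.
\item $E|w-m|\le m\eta(m)$, where $\eta(m)=C(\epsilon(m)^{1/2}+m^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_a(x)=E[R_i(a)|X_i=x]$, $h=\mu_1-\mu_0$, $g=(\mu_1+\mu_0)/2$ and $e_i=R_i(A_i)-\mu_{A_i}(X_i)$. The functions $h$ and $g$ are $C$-Lipschitz, $E[h(X_i)]=0$, and
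\begin{equation}\label{eq:decomp}
\xi=\tfrac12\sum_ih(X_i)+\sum_i(2A_i-1)e_i+\sum_i(2A_i-1)g(X_i).
\end{equation}

(a) The second sum has mean zero given covariates and assignments, and the third has mean zero given covariates. The three sums are therefore uncorrelated. The variances of the first two add up to $m\Sigma$. The variance of the third is
\[
m\Gamma_m=E\sum_{\text{pairs }\{i,i'\}}(g(X_i)-g(X_{i'}))(g(X_i)-g(X_{i'}))'.
\]
The bounds follow from Assumption \ref{ass:close}, since a block contains at most two pairs and the first coordinate of $g$ is $K^{3/2}$-Lipschitz.

(b) For scalar functions $\zeta_i(1),\zeta_i(0)$ of the data of unit $i$,
\[
\sum_i\zeta_i(A_i)=\tfrac12\sum_i(\zeta_i(1)+\zeta_i(0))+\tfrac12\sum_i(2A_i-1)(\zeta_i(1)-\zeta_i(0)).
\]
The first sum is i.i.d. Given the data of all units, the second is a Rademacher sum over pairs. Put $\bar\zeta_i=|\zeta_i(1)|+|\zeta_i(0)|$. Expanding second and fourth powers shows that $\sum_i\zeta_i(A_i)$ has mean $mE[\zeta_i(1)+\zeta_i(0)]$, and that its second and fourth central moments are at most
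\begin{equation}\label{eq:moments}
CmE[\bar\zeta_i^2]\qquad\text{and}\qquad C\big(m^2E[\bar\zeta_i^2]^2+mE[\bar\zeta_i^4]\big),
\end{equation}
respectively. Assumption \ref{ass:close} with $m=1$ gives $E\|X_1-X_2\|^2\le\epsilon(1)$. Together with Assumption \ref{ass:Q}(c), this gives $\var[D_i(a)]\le Cv$. Hence $E\|R_i(a)\|^2\le C$ and $E\|R_i(a)\|^4\le C/v$. Now apply \eqref{eq:moments} to each coordinate of $(2a-1)R_i(a)$.

(c) Work with first coordinates, whose fourth moments are at most $C$. Write $w=q(G)$, where $G=(G_j(\Delta)/\sigma)_j$ and $q$ is the quadratic form defining $\hat V$. Let $\bar h_j$ be the average of $h(X_i)$ over the block containing pair $j$, and let $u_j$ be the treated-minus-control difference of $e_i$ in that pair. Then $|G_j(\Delta)/\sigma-\bar h_j-u_j|$ is at most $C$ times the diameter of the block. Since $q$ has eigenvalues in $[1/2,3/2]$ and $E\|G\|^2\le Cm$, the Cauchy--Schwarz inequality gives
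\[
E|q(G)-q(\bar h+u)|\le Cm\epsilon(m)^{1/2}.
\]

We now expand $q(\bar h+u)$. A block with two pairs contributes the square of its average of $h$ to $q(\bar h)$. A block with one pair contributes at most $\max_ih(X_i)^2$, whose mean is at most $C\sqrt m$. Therefore
\[
E\Big|q(\bar h)-\tfrac14\sum_ih(X_i)^2\Big|\le C(m\epsilon(m)+\sqrt m).
\]
Apart from $q(\bar h)$ and $\sum_ie_i^2$, the expansion consists of bounded multiples of the within-block products $\bar h_je_i$ and $e_ie_{i'}$, $i\ne i'$. Given covariates and assignments, these have mean zero and are independent across blocks, so their sum has second moment at most $Cm$. Finally, by \eqref{eq:moments}, $\frac14\sum_ih(X_i)^2+\sum_ie_i^2$ has mean $m\Sigma_{11}=m$ and variance at most $Cm$.
\end{proof}

\begin{lemma}\label{lem:sizes}
Consider the replacement design with target $k$.
\begin{enumerate}[\rm (a)]
\item $E[n_{r+1}]=k(1-p)^r$, $E[N]=k/p$, and $P\{\max_rn_r>Bk\}\le1/B$ for all $B>0$.
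\item For every nonnegative nonincreasing sequence $\eta$, $E\sum_{r:n_r\ge1}n_r\eta(n_r)\le p^{-1}\sum_{m=1}^k\eta(m)$.
\item For every $B>0$, $E\sum_rn_rI\{n_r\le B\}\le4B^2/v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:basic} and Lemma \ref{lem:wave}(a), given the first $r-1$ waves, $n_{r+1}$ has mean $(1-p)n_r$ and variance at least $vn_r$. Part (a) follows, using the maximal inequality for nonnegative supermartingales.

For (b), let $F$ be the concave function with $F(0)=0$ and slope $\eta(m)$ on $[m-1,m]$. By Jensen's inequality, the conditional mean of $F(n_{r+1})$ is at most $F((1-p)n_r)\le F(n_r)-pn_r\eta(n_r)$. Sum over $r$.

For (c), let $F(x)=2Bx-x^2/2$ on $[0,2B]$ and $F(x)=2B^2$ thereafter. This function is concave and nondecreasing, so the conditional mean of $F(n_{r+1})$ never exceeds $F(n_r)$. If $n_r\le B$, then $n_{r+1}\le2n_r\le2B$, and that conditional mean is at most $F(n_r)-vn_r/2$. Sum over $r$ and use $0\le F\le2B^2$.
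\end{proof}

The next lemma uses the martingale central limit theorem in the following form. Consider an array of martingale differences, summed up to stopping times. If the sum of the conditional covariances converges in probability to a constant matrix, and the sum of the conditional fourth moments converges in probability to zero, then the sum is asymptotically normal with that covariance (Helland, 1982). If these conditions hold for each $t$ along a nondecreasing right-continuous family of stopping times, with limiting covariance $t\Sigma$, then the partial sum process converges to Brownian motion with covariance $\Sigma$ (Jacod and Shiryaev, 2003, Theorem VIII.3.33).

\begin{lemma}\label{lem:limit}
Consider a sequence of distributions in $\mathbf Q$. Where second coordinates are involved, suppose that $\Sigma$ converges, and let $W$ be a Brownian motion with the limiting covariance.
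\begin{enumerate}[\rm (a)]
\item For a single wave of $m\to\infty$ pairs, the first coordinate of $\xi/\sqrt m$ converges to $N(0,1)$. If also $mv\to\infty$, then $\xi/\sqrt m\cd W(1)$.
\item Under replacement with $k\to\infty$ and $kp/v\to\infty$, put $\ell=k/p$. Then $N/\ell\cp1$, $\Xi/\ell\cp0$ and $M/\sqrt\ell\cd N(0,1)$.
\item Under replacement with $k\to\infty$ and $kp/v\to\lambda<\infty$, put $\ell=k^2/v$. Then $\Xi/\ell\cp0$ and $(N/\ell,M/\sqrt\ell)\cd(T,W_1(T))$, where $T=\inf\{t:\lambda t+W_2(t)\ge1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (b). By \eqref{eq:basic}, $k-pN=\sqrt v\sum_r\xi_{r,2}$. Hence $E(1-N/\ell)^2\le Cv/(kp)\to0$. Lemmas \ref{lem:wave}(c) and \ref{lem:sizes}(b) give $E[\Xi]=o(\ell)$. Likewise, by Lemmas \ref{lem:wave}(a) and \ref{lem:sizes}(b), the third terms in \eqref{eq:decomp}, summed over waves, have second moment $o(\ell)$.

For the other two terms, work with first coordinates. Reveal each wave by showing the covariates one at a time, then the assignments, and then the $(Y_i,D_i)$ one at a time. The variables $h(X_i)/2$ and $(2A_i-1)e_i$ are martingale differences in this filtration. Their conditional variances sum to
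\[
\tfrac12NE[h(X_i)^2]+\sum_i\var[e_i|X_i,A_i].
\]
By \eqref{eq:moments}, this sum minus $N$ is a martingale across waves with second moment at most $C\ell$. The expected sum of the fourth powers of the differences is also at most $C\ell$. Since $\ell\to\infty$ and $N/\ell\cp1$, the martingale central limit theorem proves (b).

The same argument applied to one wave proves (a). For the joint statement, the last two bounds become $Cm/v$, which is $o(m^2)$ when $mv\to\infty$.

For (c), continue the experiment after it ends with auxiliary waves of $k$ pairs each. Define
\[
\tau_r=\frac{n_1+\dots+n_r}{\ell},\qquad r(t)=\max\{r\ge0:\tau_r\le t\},\qquad W^{(k)}(t)=\ell^{-1/2}\sum_{r\le r(t)}\xi_r.
\]
Each $\tau_r$ is known before wave $r$, so $r(t)$ is a stopping time. By Lemma \ref{lem:sizes}(a), $\max_rn_r/\ell=O_P(v/k)$. Hence $\sup_t|\tau_{r(t)}-t|\cp0$. By Lemma \ref{lem:wave}(b), the conditional fourth moments of the increments up to time $t$ sum to at most
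\[
Ct\Big(\frac{\max_rn_r}{\ell}+\frac1{v\ell}\Big)\cp0.
\]
For any nonincreasing $\eta\to0$ and any integer $1\le B<k$, Lemma \ref{lem:sizes}(c) gives
\begin{equation}\label{eq:small}
\frac1\ell E\sum_{r\le r(t)}n_r\eta(n_r)\le t\eta(B)+\frac{4\eta(1)B^2}{k^2}.
\end{equation}
The left side thus tends to zero, by letting $k\to\infty$ and then $B\to\infty$. Taking $\eta=\epsilon$ and using Lemma \ref{lem:wave}(a), the conditional covariances up to time $t$ sum to $t\Sigma+o_P(1)$. Therefore $W^{(k)}$ converges weakly to $W$.

By \eqref{eq:basic}, $S_{r(t)}/k=(kp/v)\tau_{r(t)}+W_2^{(k)}(t)$, and $N/\ell$ is the first time that this process reaches one. Almost surely, $T$ is finite and $\lambda t+W_2(t)$ exceeds one in every right neighborhood of $T$. The continuous mapping theorem then gives the joint limit. Finally, Lemma \ref{lem:wave}(c) and \eqref{eq:small} give $E[\Xi\, I\{N\le t\ell\}]=o(\ell)$ for each $t$. Since $N/\ell$ is tight, $\Xi/\ell\cp0$.
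\end{proof}

\begin{lemma}\label{lem:chord}
Let $W_2$ be a standard Brownian motion, and let $\psi$ be continuous with $\psi(0)>0$. Put $T_\psi=\inf\{t:W_2(t)\ge\psi(t)\}$ and $U_\psi=W_2(T_\psi)/\sqrt{T_\psi}$.
\begin{enumerate}[\rm (a)]
\item If $\psi(t)=\kappa-\lambda t$ with $\lambda\ge0$, then $U_\psi$ has density $\phi(u)(1+u/\sqrt{u^2+4\kappa\lambda})$. In particular, $|U_\psi|\overset{d}{=}|Z|$.
\item If $\psi$ is convex and $\limsup_{t\to\infty}\psi(t)/t<0$, then $|U_\psi|$ is stochastically no larger than $|Z|$.
\item If $\psi$ is concave and $\limsup_{t\to\infty}\psi(t)/t<0$, then $|U_\psi|$ is stochastically no smaller than $|Z|$, and the two laws differ unless $\psi$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
The conclusion of (a) is that of Shuster (1968). The passage time has density $\kappa t^{-3/2}\phi(u)$, where $u=(\kappa-\lambda t)/\sqrt t$ is strictly decreasing in $t$ and $|du/dt|=(\kappa+\lambda t)/(2t^{3/2})$. The density of $U_\psi$ is therefore $2\kappa\phi(u)/(\kappa+\lambda t)$. This equals the stated expression, because $(\kappa+\lambda t)/\sqrt t=\sqrt{u^2+4\kappa\lambda}$.

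For (b) and (c), fix $z>0$. Let $t_1$ be the first solution of $\psi(t)=z\sqrt t$ and $t_2$ the first solution of $\psi(t)=-z\sqrt t$, so that $0<t_1<t_2<\infty$. Let $L$ be the affine function that agrees with $\psi$ at $t_1$ and $t_2$. It has negative slope and positive intercept, so $L(t)/\sqrt t$ is strictly decreasing. By (a),
\[
P\{t_1\le T_L\le t_2\}=P\{|U_L|\le z\}=P\{|Z|\le z\}.
\]

If $\psi$ is convex, it is decreasing, so $|\psi(t)|\le z\sqrt t$ on $[t_1,t_2]$. Also $\psi\ge L$ on $[0,t_1]$ and $\psi\le L$ on $[t_1,t_2]$. A path that first reaches $L$ during $[t_1,t_2]$ therefore first reaches $\psi$ during that interval:
\[
\{t_1\le T_L\le t_2\}\subseteq\{t_1\le T_\psi\le t_2\}\subseteq\{|U_\psi|\le z\}.
\]
This proves (b).

If $\psi$ is concave, then $\psi(t)>z\sqrt t$ before $t_1$. Concavity of $\psi(t)+z\sqrt t$ gives $\psi(t)<-z\sqrt t$ after $t_2$. The inequalities between $\psi$ and $L$ are reversed, and so
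\[
\{|U_\psi|\le z\}\subseteq\{t_1\le T_\psi\le t_2\}\subseteq\{t_1\le T_L\le t_2\}.
\]
This proves the ordering in (c).

Finally, suppose that $\psi$ is concave and not affine. Since $t_2\to\infty$ as $z\to\infty$, we can choose $z$ so that $\psi$ is not affine on $[0,t_2]$. Then $\psi(t^*)<L(t^*)$ for some $t^*\in(0,t_1)$, because equality on $[0,t_1]$ would by concavity force equality on $[0,t_2]$. Consider the paths that stay strictly below $L$ on $[0,t_1]$, exceed $\psi(t^*)$ at $t^*$, and exceed $L(t_2)$ at $t_2$. They form a nonempty open set, which has positive probability. On this set $T_\psi<t_1\le T_L\le t_2$. Hence $P\{|U_\psi|\le z\}<P\{|Z|\le z\}$.
\end{proof}

\end{document}
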